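# Truncated Variational EM from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main result of Lücke (2016) on truncated variational expectation maximization (TV-EM). The result states that the free energy of a truncated posterior is the logarithm of the retained joint probability, that it bounds the log-likelihood from below, and that no full or partial TV-EM iteration decreases it. Our proof sums the inequality $\log x\le x-1$ once over the retained states. This replaces five propositions, a limit argument for zero probabilities, and the reduction of a three-stage optimization to two stages. The proof also covers countably infinite state spaces and vanishing joint probabilities. The inequality and its use for exact EM are classical. Our contribution is to show that the complete truncated result needs nothing more.

## 1 Introduction

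Expectation maximization (EM; Dempster et al., 1977) fits a generative model by averaging over its hidden states. When there are too many states, one can keep a few for each data point and renormalize the posterior on them (Lücke and Eggert, 2010). Lücke (2016) treated the retained sets as variational parameters. He showed that they can be optimized through a simple objective while the M-step keeps its usual form.

His proof starts from distributions on the whole state space. Truncation then causes two difficulties: (A) the variational distributions have exact zeros, and (B) they depend on the model parameters. Both disappear if one starts from an inequality that holds for each state separately. Such an inequality can be summed over any set of states, and its equality case identifies the truncated posterior.

Sec. 2 states the theorem and Sec. 3 reviews earlier arguments. **The complete proof consists of Prop. 1 in Sec. 4 and of Sec. 5.1.** The rest of Sec. 5 and Sec. 6 recover the supplementary results of the original paper, and Sec. 7 compares the proofs.

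## 2 Truncated Variational EM – Summary of the Result

### 2.1 Setting and Notation

Let $\vec y^{(1)},\dots,\vec y^{(N)}$ be data points, and let the hidden state $\vec s$ range over a finite or countable set $\Omega$. A model is given by joint probabilities or densities $p(\vec s,\vec y^{(n)}\mid\Theta)\ge0$ with finite sums over $\vec s$. Nothing is assumed about the dependence on $\Theta$. The log-likelihood, and the free energy of distributions $q=(q^{(1)},\dots,q^{(N)})$ on $\Omega$, are

$$
\mathcal L(\Theta)=\sum_{n}\log\sum_{\vec s\in\Omega}p(\vec s,\vec y^{(n)}\mid\Theta),
\qquad
\mathcal F(q,\Theta)=\sum_{n}\sum_{\vec s\in\Omega}q^{(n)}(\vec s)\log\frac{p(\vec s,\vec y^{(n)}\mid\Theta)}{q^{(n)}(\vec s)} .
\tag{1}
$$

As usual, $\log0=-\infty$, and $a\log(b/a)=0$ whenever $a=0$. For finitely supported $q^{(n)}$, the free energy is the expected log-joint plus the entropy. For infinite supports, Prop. 1 shows that the sums exist in $[-\infty,\infty)$.

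### 2.2 The Algorithm and its Guarantee

Let $\mathcal K=(\mathcal K^{(1)},\dots,\mathcal K^{(N)})$ be a collection of subsets of $\Omega$, and define

$$
Z_n(\mathcal K,\Theta)=\sum_{\vec s\in\mathcal K^{(n)}}p(\vec s,\vec y^{(n)}\mid\Theta),
\qquad
\mathcal F(\mathcal K,\Theta)=\sum_n\log Z_n(\mathcal K,\Theta).
\tag{2}
$$

We call $(\mathcal K,\Theta)$ *admissible* if all $Z_n(\mathcal K,\Theta)$ are positive, i.e., if $\mathcal F(\mathcal K,\Theta)>-\infty$. These are exactly the pairs for which the truncated posteriors

$$
q^{(n)}(\vec s;\mathcal K,\Theta)=\frac{p(\vec s,\vec y^{(n)}\mid\Theta)}{Z_n(\mathcal K,\Theta)}\,\delta(\vec s\in\mathcal K^{(n)})
\tag{3}
$$

are defined, where $\delta$ is the indicator function. We write $\mathcal F(\mathcal K,\hat\Theta,\Theta)$ for $\mathcal F(q,\Theta)$ with $q^{(n)}=q^{(n)}(\cdot\,;\mathcal K,\hat\Theta)$.

A *TV-EM iteration* replaces $(\mathcal K^{\rm old},\Theta^{\rm old})$ by any pair $(\mathcal K^{\rm new},\Theta^{\rm new})$ such that

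$$
\mathcal F(\mathcal K^{\rm new},\Theta^{\rm old})\ \ge\ \mathcal F(\mathcal K^{\rm old},\Theta^{\rm old})
\qquad\text{(TV-E-step)},
\tag{4}
$$

$$
\mathcal F(\mathcal K^{\rm new},\Theta^{\rm old},\Theta^{\rm new})\ \ge\ \mathcal F(\mathcal K^{\rm new},\Theta^{\rm old},\Theta^{\rm old})
\qquad\text{(TV-M-step)}.
\tag{5}
$$

These are partial steps. Full steps maximize the left-hand sides, subject to any constraints that the old values satisfy, such as a fixed size of the $\mathcal K^{(n)}$. Full steps are therefore a special case.

**Theorem** (Lücke, 2016)

**(A)** If $(\mathcal K,\Theta)$ is admissible, then $\mathcal F(\mathcal K,\Theta,\Theta)=\mathcal F(\mathcal K,\Theta)$.

**(B)** If $(\mathcal K,\hat\Theta)$ is admissible, then for every $\Theta$

$$\mathcal F(\mathcal K,\hat\Theta,\Theta)\ \le\ \mathcal F(\mathcal K,\Theta)\ \le\ \mathcal L(\Theta).$$

In particular, for admissible $(\mathcal K,\Theta)$, the choice $\hat\Theta=\Theta$ globally maximizes $\mathcal F(\mathcal K,\hat\Theta,\Theta)$.

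**(C)** A TV-EM iteration that starts at an admissible pair visits only admissible pairs, and

$$\mathcal F(\mathcal K^{\rm old},\Theta^{\rm old})\ \le\ \mathcal F(\mathcal K^{\rm new},\Theta^{\rm new}).$$

The increase is strict if (4) or (5) is strict.

Parts (A) and (B) are Lücke's Props. 3 to 5. Part (C) is his monotonicity guarantee, for both full and partial steps.

## 3 Earlier Proofs and Related Work

**The original proof.** Lücke (2016) first extends the free energy and its Kullback–Leibler (KL) decomposition to distributions with zeros, by perturbing them and taking limits. He derives (A) from this decomposition, and (B) from Jensen's inequality on $\mathcal K^{(n)}$. That use of Jensen's inequality is the step closest to our argument. Part (C) is obtained from coordinate ascent in $\mathcal K$, $\Theta$ and $\hat\Theta$, whose third stage is then eliminated.

We know of no other written proof of the complete theorem. Drefs et al. (2022) refer to the original. Salwig et al. (2025) rederive (A) for mixtures by substitution, but refer to the original for exact zeros and for the optimality of $\hat\Theta=\Theta$.

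**Other treatments of finite supports.** Before Lücke, Saeedi et al. (2017; preprint 2014) found the optimal weights on a finite support with a Lagrange multiplier, and obtained (A) for a fixed target distribution. Hewitt et al. (2020) find the same weights from first-order conditions and add gradient-based parameter learning. For mixtures, Hughes and Sudderth (2016) find the best support by an exchange argument within coordinate ascent. Exarchakis et al. (2022) prove an exchange criterion for isotropic Gaussian mixtures and appeal to Neal and Hinton (1998) for the M-step.

**Classical ideas used here.** Prop. 1 below is the Gibbs variational principle, and $\log x\le x-1$ is a textbook route to inequalities of this kind (e.g., Yeung, 2008). The chain of inequalities in Sec. 5.1 is the minorize–maximize argument (Hunter and Lange, 2004). Already Baum et al. (1970) proved the ascent property of EM for an arbitrary finite measure on the hidden states (also see Liporace, 1982). Counting measure on $\prod_n\mathcal K^{(n)}$ turns their result into the M-step half of (C). None of these results is assumed in our proof.

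## 4 Truncated Distributions as the Case of Equality

For all $a,b\ge0$,

$$
a\log\frac ba\ \le\ b-a,\qquad\text{with equality if and only if } a=b.
\tag{6}
$$

For $a=0$ this reads $0\le b$, and for $a>0=b$ it reads $-\infty<-a$. Otherwise put $x=b/a$. The function $x-1-\log x$ has derivative $1-1/x$, so its unique minimum is the value $0$ at $x=1$.

**Proposition 1**

Let $q$ be a distribution on a finite or countable set $S$, and let $w\ge0$ be a function on $S$ with finite sum $Z$. Then

$$
\sum_{\vec s\in S}q(\vec s)\log\frac{w(\vec s)}{q(\vec s)}\ \le\ \log Z .
$$

If $Z>0$, equality holds if and only if $q=w/Z$.

**Proof**

If $Z=0$, both sides are $-\infty$. Otherwise (6), with $a=q(\vec s)$ and $b=w(\vec s)/Z$, gives for each state

$$
q(\vec s)\log\frac{w(\vec s)}{q(\vec s)}\ \le\ q(\vec s)\log Z+\frac{w(\vec s)}{Z}-q(\vec s).
$$

The right-hand side is absolutely summable, with sum $\log Z+1-1$. The two sums are equal exactly when all terms are equal, i.e., when $q=w/Z$. $\square$

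## 5 Optimization of the Truncated Free Energy

### 5.1 Proof of the Theorem

Apply Prop. 1 with

$$S=\mathcal K^{(n)},\qquad w=p(\cdot\,,\vec y^{(n)}\mid\Theta),\qquad q=q^{(n)}(\cdot\,;\mathcal K,\hat\Theta),$$

and sum over $n$. This gives $\mathcal F(\mathcal K,\hat\Theta,\Theta)\le\mathcal F(\mathcal K,\Theta)$. For $\hat\Theta=\Theta$ we have $q=w/Z$, so equality holds. Moreover, $\mathcal F(\mathcal K,\Theta)\le\mathcal L(\Theta)$ because $\mathcal K^{(n)}\subseteq\Omega$. This proves (A) and (B).

For (C), the pair $(\mathcal K^{\rm new},\Theta^{\rm old})$ is admissible by (4). Therefore

$$
\begin{aligned}
-\infty<\mathcal F(\mathcal K^{\rm old},\Theta^{\rm old})
&\overset{(4)}{\le}\mathcal F(\mathcal K^{\rm new},\Theta^{\rm old})
\overset{\rm (A)}{=}\mathcal F(\mathcal K^{\rm new},\Theta^{\rm old},\Theta^{\rm old})\\
&\overset{(5)}{\le}\mathcal F(\mathcal K^{\rm new},\Theta^{\rm old},\Theta^{\rm new})
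\overset{\rm (B)}{\le}\mathcal F(\mathcal K^{\rm new},\Theta^{\rm new}).
\end{aligned}
$$

The chain gives monotonicity, the statement on strictness, and admissibility of the new pair. $\square$

### 5.2 The Gaps Between the Bounds

The KL-divergence $D_{\rm KL}(q,r)=-\sum_{\vec s}q(\vec s)\log\big(r(\vec s)/q(\vec s)\big)$ was not needed above. The identities on which the original proof rests now follow as consequences.

**Corollary 1**

Let $(\mathcal K,\Theta)$ be admissible, and let each $q^{(n)}$ be any distribution that vanishes outside $\mathcal K^{(n)}$. Then

$$
\mathcal F(\mathcal K,\Theta)-\mathcal F(q,\Theta)=\sum_nD_{\rm KL}\big(q^{(n)},\,q^{(n)}(\cdot\,;\mathcal K,\Theta)\big)\ \ge\ 0 .
\tag{7}
$$

**Proof**

In Prop. 1, the right-hand side minus the left-hand side equals $D_{\rm KL}(q,w/Z)$. Take $S$ and $w$ as in Sec. 5.1 and sum over $n$. $\square$

With all $\mathcal K^{(n)}=\Omega$, Eqn. 7 becomes

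$$
\mathcal L(\Theta)-\mathcal F(q,\Theta)=\sum_nD_{\rm KL}\big(q^{(n)},\,p(\cdot\mid\vec y^{(n)},\Theta)\big)\ \ge\ 0
\tag{8}
$$

for all $q$, with or without zeros. This is the content of Lücke's Props. 1 and 2. His Corollary 1 consists of (8) for the truncated posteriors at $\Theta$ and at $\hat\Theta$, together with the difference of these two identities. The sign of that difference is given by (B).

### 5.3 Explicit Form

For finite sets $\mathcal K^{(n)}$, both sides of (5) contain the same finite entropy. The TV-M-step thus asks that

$$
Q(\Theta)=\sum_n\sum_{\vec s}q^{(n)}(\vec s;\mathcal K^{\rm new},\Theta^{\rm old})\,\log p(\vec s,\vec y^{(n)}\mid\Theta)
$$

does not decrease. This is the ordinary M-step with truncated expectation values.

## 6 Applications

Lücke's Props. 6 to 8 can be read off from (2), essentially as he does. We include them for completeness.

**Multiple-cause models.** Let $(\mathcal K,\Theta)$ be admissible, and exchange $\vec s\in\mathcal K^{(n)}$ for $\vec s\,'\notin\mathcal K^{(n)}$. Only $Z_n$ changes, by $p(\vec s\,',\vec y^{(n)}\mid\Theta)-p(\vec s,\vec y^{(n)}\mid\Theta)$. The free energy increases exactly when this difference is positive.

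**Mixture models.** If $|\Omega|=C$ and $|\mathcal K^{(n)}|=C'$, then $Z_n$ is maximized by keeping the $C'$ largest joints. The $C'$-th largest of $C$ numbers can be found with $\mathcal O(C)$ comparisons (Blum et al., 1973). A full TV-E-step therefore takes $\mathcal O(NC)$ comparisons.

**'Hard EM'.** If $\mathcal K^{(n)}=\{\vec s^{(n)}\}$ for all $n$, then $\mathcal F(\mathcal K,\Theta)$ and $\mathcal F(\mathcal K,\hat\Theta,\Theta)$ both equal $\sum_n\log p(\vec s^{(n)},\vec y^{(n)}\mid\Theta)$. Maximizing this sum alternately over states and parameters is 'hard EM'.

## 7 Discussion

**Relation to the earlier proofs.** The steps of the original proof are replaced as follows.

| Lücke (2016) | Here |
|---|---|
| Perturbations and limits for exact zeros (Props. 1, 2) | The case $a=0$ of (6) |
| KL computation of the simplified free energy (Prop. 3) | Equality in Prop. 1 |
| Jensen's inequality and comparison of KL-divergences (Props. 4, 5, Corollary 1) | Inequality in Prop. 1 |
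| Three-stage ascent, reduced separately for full and partial steps | One chain of inequalities |

The original limit argument uses that $\Omega$ is finite and that the joints are positive. Neither is needed here. The derivations of Saeedi et al. and Hewitt et al. locate a stationary point of the weights, so global optimality requires an additional concavity argument. Prop. 1 gives the optimal weights, their optimality and the optimal value in one step.

**Relation to exact EM.** For $\mathcal K^{(n)}=\Omega$, our argument is a condensed form of the classical ascent proof for EM. We claim no new technique for that case. The gain is that arbitrary and changing sets $\mathcal K^{(n)}$ cost only the inclusion $\mathcal K^{(n)}\subseteq\Omega$ and one further link, Eqn. 4, in the chain.

**Conclusion.** The only analytic tool in the proof is $\log x\le x-1$, and this inequality is itself a limiting case of the theorem. Take one data point and two retained states, with joint densities $(\epsilon,1-\epsilon)$ at $\hat\Theta$ and $(\epsilon x,1-\epsilon)$ at $\Theta$. Part (B) then reads $\epsilon\log x\le\log(1+\epsilon(x-1))$. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ returns $\log x\le x-1$. In this sense the proof uses nothing stronger than what it proves.

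## Appendix: Two Remarks on the Original Formulation

**Local optima.** The summary in Lücke (2016) says, without proof, that the iteration reaches local optima. This holds for fixed points in the coordinate-wise sense. If $(\mathcal K,\Theta)$ is a fixed point of the full iteration, then $\mathcal F(\mathcal K,\Theta,\Theta)$ cannot be increased by changing one of its three arguments. For the first argument this follows from the E-step and (A), for the second from (B), and for the third from the M-step.

A fixed point need not be a local maximum of $\mathcal F(\mathcal K,\cdot)$, as is well known for exact EM (Wu, 1983). Let $N=1$, $y=2$, $\mathcal K^{(1)}=\Omega=\{-1,1\}$, and $p(s,y\mid\theta)=\frac12\mathcal N(y;s\theta,1)$. The full M-step is $\theta\mapsto2\tanh(2\theta)$, which fixes $\theta=0$. But

$$\mathcal F(\mathcal K,\theta)=\text{const}-\tfrac12\theta^2+\log\cosh(2\theta)$$

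has first derivative $0$ and second derivative $3$ there, so $\theta=0$ is a strict local minimum.

**The explicit E-step.** The original section "Explicit Form" prints the E-step objective as $\sum_n\sum_{\vec s\in\mathcal K^{(n)}}\log p$, although its derivation calls for $\sum_n\log\sum_{\vec s\in\mathcal K^{(n)}}p$. We have used the latter, and the order matters for partial steps. Replacing two states with joints $(0.09,0.01)$ by two with joints $(0.04,0.04)$ increases the sum of logarithms but decreases the free energy.
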